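# Probabilistic Reasoning given Distribution Evidence Is Turing-Complete on One Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertain evidence may prescribe the posterior marginal of a variable (Type 1) or its likelihood (Type 2). On a junction tree, Type 2 reasoning takes one round of Belief Propagation, while Type 1 reasoning is a minimization of Kullback-Leibler (K-L) information that is usually solved by iteration. We show that the two problems themselves differ in complexity. We construct one finite, time-homogeneous hidden Markov model on which Type 1 reasoning simulates every Turing machine. The program is entered as ordinary observations, and every other piece of evidence says that a bit is fair.

On this model, deciding whether a posterior probability is near 0 or near 1 needs $\Theta(n^2)$ bits of messages on a chain of length $n$. The same question is P-complete when $n$ is written in unary, EXPTIME-complete when $n$ is written in binary, and undecidable as $n\to\infty$. For Type 2 reasoning with a fixed model and a fixed finite set of likelihoods, these tasks respectively need $O(n\log n)$ bits, lie in NC, lie in P, and are decidable. The construction uses zero transition probabilities and exactly prescribed marginals. In strictly positive models, the influence of the same evidence decays exponentially.

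## 1 Introduction

Reasoning with uncertain evidence starts from a prior distribution and from information about some of its variables, and asks for posterior probabilities. The information comes in two forms, which [Matsushima 2005] calls Type 1 and Type 2. Type 1 evidence, also called distribution evidence or soft evidence, states the marginal that a variable must have in the posterior. Type 2 evidence, also called virtual evidence, states a likelihood by which the prior is multiplied.

Type 2 evidence is absorbed by Belief Propagation (BP) [Pearl 1988]. For Type 1 evidence, [Matsushima 2005] derives from a conditional independence assumption that the posterior minimizes K-L information under the marginal constraints. That paper also gives a propagation algorithm on junction trees, one cycle of which costs about as much as BP. Related algorithms appear in [Valtorta *et al.* 2002], [Teh and Welling 2003] and [Haasler *et al.* 2021]. All of them iterate until the values settle.

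This leaves open whether a better algorithm could make Type 1 reasoning as simple as BP. There are reasons to expect one. A single piece of evidence can be translated from either type to the other [Chan and Darwiche 2005]. The Type 1 problem is convex, and with bounded cliques it is solvable in polynomial time. We know of no earlier complexity separation of the two types for junction trees whose clique tables have fixed size.

Our first aim is to show that Type 1 reasoning can carry out arbitrary computation on a chain. For each machine we build a finite hidden Markov model in which the posterior of one hidden bit is near 0 until the machine accepts, and near 1 afterwards (Theorem 1). Apart from ordinary observations that spell the input, the evidence only says that observed bits have probability 1/2. It is consistent for every length of the chain.

Second, we compare the two types under four measures of complexity (Theorem 2). The Type 2 column below holds for every fixed rational model and finite set of rational likelihoods. The Type 1 column holds for one particular model.

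| Task | Type 2 | Type 1 |
|---|---|---|
| Total bits propagated on a chain of length $n$ | $O(n\log n)$ | $\Theta(n^2)$ |
| $n$ given in unary | in NC | P-complete |
| $n$ given in binary, evidence eventually constant | in P | EXPTIME-complete |
| $n\to\infty$, evidence eventually constant | decidable | undecidable |

The separations in the first, third and fourth rows need no complexity assumption.

Third, we show that the consistency of Type 1 evidence on an infinite chain is undecidable (Corollary 1).

Last, we show that the zeros in our model are needed. If the model is strictly positive, distant evidence of the same form has exponentially small influence (Theorem 3).

## 2 Formalization of Type 1 and Type 2 reasoning on a hidden Markov model

**Definition 1** *A hidden Markov model (HMM) is a time-homogeneous Markov chain $H_1,H_2,\dots$ on a finite set, with rational initial and transition probabilities. Its law is denoted by $P$. The observed variables $U_t\in\{0,1,\#\}$ and $X_t\in\{0,1\}$ are fixed functions of $H_t$. The query variable $Y\in\{0,1\}$ is a function of $H_1$.*

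The first $n$ steps have a junction tree that is a chain, with clique tables of a size independent of $n$. We write $I(Q\|P)$ for K-L information, with natural logarithms.

**Definition 2** *A piece of Type 1 evidence at time $t$ is a pair of distributions $P^*(U_t)$, $P^*(X_t)$. Given such evidence for $t\le n$, the output is*

$$P_{out}=\arg\min_Q I(Q\|P), \tag{1}$$

*where $Q$ ranges over the distributions of $(H_1,\dots,H_n)$ with these marginals. The evidence is consistent if some such $Q$ has finite K-L information.*

*A piece of Type 2 evidence is a pair of nonnegative functions of $U_t$ and of $X_t$. The output is $P$ multiplied by these functions and normalized. The evidence is consistent if the normalizing sum is positive.*

We use two facts about linear constraints on a finite space [Csiszár 1975].

* **(F1)** For consistent constraints, $P_{out}$ exists and is unique, and $I(Q\|P)\ge I(Q\|P_{out})+I(P_{out}\|P)$ for every feasible $Q$.
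* **(F2)** If some feasible $Q$ has the same support as $P$, then $P_{out}$ is proportional to $P$ times the exponential of a linear combination of the constrained functions.

Only three pieces of Type 1 evidence are needed for the simulation:

$$e_u:\qquad P^*(U_t=u)=1,\quad P^*(X_t=1)=\tfrac12\qquad (u\in\{0,1,\#\}).$$

We call a sequence of them *regular* if

$$P_{out}=\alpha\,P(\,\cdot\mid U_1,\dots,U_n\text{ as observed})\prod_{t\le n}\beta_t(X_t),\qquad \beta_t>0. \tag{2}$$

**Remark 1** Regular evidence lies in the region $R$ of [Matsushima 2005, Remark 2], for the prior conditioned on the ordinary observations. Its output is an ordinary Bayesian posterior, given conditionally independent implicit evidence with likelihoods proportional to $\beta_t$. The algorithms of that paper converge on it.

**Definition 3** *Fix an HMM, a finite menu of rational pieces of evidence of one type, and a rational $\varepsilon\in(0,1/2)$. An evidence sequence is given by a finite word over the menu, whose last letter is repeated forever. Let $\pi_n=P_{out}(Y=1)$ given its first $n$ pieces. We consider four tasks. In each, it is promised that the evidence is consistent and that one of the two alternatives holds.*

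* **(A)** *Processors $1,\dots,n$ form a chain. Processor $t$ knows the model, $t$, $n$ and the $t$th piece of evidence. Neighbors exchange nonempty self-delimiting bit strings on a fixed schedule, for any number of passes. Processor 1 must decide whether $\pi_n\ge1-\varepsilon$ or $\pi_n\le\varepsilon$. Local computation and shared randomness are free, and error probability $1/3$ is allowed. The cost is the worst-case total number of bits sent.*
* **(B)** *Decide the same question from the word and from $n$ in unary.*
* **(C)** *Decide it from the word and from $n$ in binary.*
* **(D)** *Decide from the word whether $\pi_n\ge1-\varepsilon$ for all large $n$ or $\pi_n\le\varepsilon$ for all large $n$.*

## 3 A simulation of machines by Type 1 reasoning

A fixed chain passes only finitely many probabilities from one time to the next. These numbers can hold the stacks of a machine in their digits. The difficulty is that reading a digit is nonlinear, whereas marginal constraints are linear. We write the machine as a piecewise linear recurrence, force the recurrence by linear constraints, and then express these constraints as evidence.

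### 3.1 Representation of a machine by a recurrence

A *machine* $M$ has a finite deterministic control and $\sigma$ stacks of bits, initially empty. Its accepting state is absorbing and differs from the start state. For an input $w\in\{0,1\}^*$, put $u_1u_2\cdots=w\#\#\cdots$.

In step $k$, a rule is selected by the state, the symbol $u_k$, and the status of each stack (empty, top 0, or top 1). The rule sets the next state. It also pushes a bit on each stack, pops it, or leaves it unchanged. Empty stacks are never popped. After loading the input, such machines simulate multitape Turing machines with constant-factor slowdown.

Write $s_+=\max(s,0)$. The next lemma is a form of the simulation of [Siegelmann and Sontag 1995] and uses their stack encoding.

**Lemma 1** *For every machine there are an integer $m$ and a recurrence*

$$z_j=f_j(z)_+,\qquad f_j(z)=b_j+\sum_{1\le i<j}a_{ji}z_i\qquad(j\ge1) \tag{3}$$

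*with the following properties. Call $z_j$ a gate, and call the gates with $m(k-1)<j\le mk$ round $k$.*

1. *The $a_{ji}$ are rational, do not depend on $w$, and satisfy $a_{j+m,i+m}=a_{ji}$. A gate reads only its own round and the preceding round.*
2. *For $j$ in round $k$, the rational number $b_j$ depends only on $j \bmod m$ and $u_k$.*
3. *All $z_j$ lie in $[0,1]$. The gate $z_{mk}$ is $1$ if $M$ accepts within $k$ steps, and $0$ otherwise.*

**Proof:** Encode a stack $c_1\cdots c_l$, with top $c_1$, by $s=\sum_i(2c_i+1)4^{-i}$. Then $s=0$ for the empty stack, $s\in[1/4,1/2)$ for top 0, and $s\in[3/4,1)$ for top 1. Pushing $c$ gives $(s+2c+1)/4$. Popping $c$ gives $4s-2c-1$.

The last gates of a round hold the stack values and the indicators of all states except the start state. The indicator of the start state is one minus the sum of the others. The initial configuration is thus all zero, so round 1 just omits its references to a preceding round.

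A round first computes $(s-\frac14)_+$, $(s-\frac12)_+$ and $(s-\frac34)_+$ for every stack. The indicators of "nonempty" and "top 1" are

$$4s-4(s-\tfrac14)_+\quad\text{and}\quad 4(s-\tfrac12)_+-4(s-\tfrac34)_+ .$$

Hence all status indicators are affine in the gates. The indicators of the input symbol are constants determined by $u_k$.

Each rule has $\sigma+2$ conditions. Compute the gate $r=(\text{sum of their indicators}-\sigma-1)_+$, which is 1 for the rule that applies and 0 for the others. For each rule and stack, let $F(s)$ be the affine map of the prescribed operation, and compute $(F(s)-4(1-r))_+$. Since $F\le3$ on $[0,1]$, this gate is 0 when $r=0$. It is the new stack value when $r=1$.

The new stack values and state indicators are sums of these gates. Put the indicator of the accepting state last. ∎

### 3.2 Linear constraints that force the recurrence

Let $a\ge1$ be an integer bounding all of $|b_j|$, $\sum_i|a_{ji}|$ and $\sum_l|a_{lj}|$, for all inputs. Put $\gamma=\varepsilon/(24a)$. An integer $K$ will be chosen in Section 3.3.

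We define a linear system $L_N$ with $N$ rounds. Round $k$ owns the variables

$$x_j\in[0,2],\qquad \lambda_{j+2m}\in[0,2],\qquad g_j\in[-4a,4a]$$

for each of its gates $j$, and $K$ *ballast* variables $\mu_{k,1},\dots,\mu_{k,K}\in[0,1]$. Round 1 also owns $\lambda_1,\dots,\lambda_{2m}\in[0,2]$ and $y\in[0,1]$. Set $g_0=0$ and abbreviate

$$\nu_j=1+\sum_{l=j+1}^{j+2m}\gamma^{\,l-j}a_{lj}\lambda_l .$$

Since $|\nu_j-1|\le2a\gamma$, we have $\nu_j\in[1/2,3/2]$. The constraints of round $k$ are

$$x_j\ge f_j(x),\qquad \lambda_j\le\nu_j, \tag{4}$$

$$g_{j-1}-\gamma g_j=x_j-b_j\lambda_j \tag{5}$$

for each of its gates $j$, together with

$$y\ge(1-\varepsilon/2)\,x_{mk},\qquad 2\mu_{k,i}=1+y\quad(1\le i\le K). \tag{6}$$

Once $w$ is given, the $b_j$ are known numbers, so all constraints are linear. A solution is *strict* if every inequality, including the range bounds, holds strictly.

The $\lambda_j$ are dual variables for minimizing $\sum_j\gamma^jx_j$ subject to $x_j\ge0$ and $x_j\ge f_j(x)$. The variable $g_j$ carries the rescaled difference between the primal and dual objectives. An error at one gate is multiplied by $1/\gamma$ at each later gate, and so drives $g_j$ out of its range. No terminal constraint is needed.

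**Lemma 2** *Let $J=mN$. Every solution of $L_N$ satisfies $|x_j-z_j|\le2\gamma^{J-j}$ for $1\le j\le J$.*

**Proof:** Define

$$\Delta_j=\lambda_j\bigl(x_j-f_j(x)\bigr)+(\nu_j-\lambda_j)x_j,\qquad 
\rho_h=\sum_{l=h+1}^{h+2m}\gamma^{\,l-h-1}\lambda_l\sum_{j\le h}a_{lj}x_j .$$

Expanding $\Delta_j=\nu_jx_j-\lambda_jf_j(x)$ gives

$$\gamma^j\Delta_j=\gamma^j(x_j-b_j\lambda_j)+\sum_{l>j}\gamma^la_{lj}\lambda_lx_j-\sum_{i<j}\gamma^ja_{ji}\lambda_jx_i .$$

Sum over $j\le h$. By (5), the first terms telescope to $-\gamma^{h+1}g_h$. The two double sums cancel except for the terms with $j\le h<l$. Hence

$$\sum_{j\le h}\gamma^j\Delta_j=\gamma^{h+1}(\rho_h-g_h)\qquad(1\le h\le J). \tag{7}$$

This identity uses only (5) and $g_0=0$. Moreover, $\lambda_l\in[0,2]$ gives

$$|\rho_h|\le\frac{2a}{1-\gamma}\max_j|x_j|. \tag{8}$$

For a solution of $L_N$, we have $|\rho_J|\le8a$ and $|g_J|\le4a$. The right side of (7) at $h=J$ is therefore at most $12a\gamma^{J+1}$.

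Put $\delta_j=x_j-f_j(x)_+=\min(x_j,\,x_j-f_j(x))$, which is nonnegative. Both $\lambda_j$ and $\nu_j-\lambda_j$ are nonnegative, so $\Delta_j\ge\nu_j\delta_j\ge\delta_j/2$. Every term on the left of (7) is thus nonnegative, and

$$\delta_j\le24a\gamma^{J+1-j}\le\gamma^{J-j}.$$

The map $s\mapsto s_+$ is 1-Lipschitz. Induction on $j$ now gives

$$|x_j-z_j|\le\delta_j+\sum_{i<j}|a_{ji}|\,|x_i-z_i|\le\gamma^{J-j}+2a\gamma^{J-j+1}\le2\gamma^{J-j}.\qquad∎$$

**Lemma 3** *$L_N$ always has a strict solution. If $M$ does not accept within $N$ steps, then $L_N$ also has a solution with $y=0$ and a strict solution with $y=1/2$.*

**Proof:** Let $J=mN$ and $0\le\eta<1$. Define the $x_j$ forwards by $x_j=f_j(x)_++\eta$. Put $\lambda_j=1$ for $J<j\le J+2m$. Define the other $\lambda_j$ backwards by

$$\lambda_j=\begin{cases}(1-\eta)\nu_j & f_j(z)>0,\\ \eta\,\nu_j & f_j(z)\le0.\end{cases}$$

By backward induction all $\lambda_j$ lie in $[0,3/2]$. Define the $g_j$ by (5). These finitely many numbers are continuous in $\eta$ and satisfy (4).

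At $\eta=0$ we have $x=z$, and $\Delta_j=0$ for every $j$. So (7) gives $g_h=\rho_h$, and (8) gives $|g_h|\le2a/(1-\gamma)<4a$. Hence, for small $\eta>0$, we still have $|g_h|<4a$ and $x_j<2$. By construction we also have $x_j>0$, $x_j>f_j(x)$ and $0<\lambda_j<\nu_j$ for $j\le J$.

It remains to satisfy (6). Put $\mu_{k,i}=(1+y)/2$. Since $z_{mk}\le1$, the choice $y=1-\varepsilon/4$ gives a strict solution for small $\eta>0$. If $M$ does not accept within $N$ steps, then $z_{mk}=0$ for all $k\le N$. We may then take $y=0$ with $\eta=0$, or $y=1/2$ with small $\eta>0$. ∎

### 3.3 Representation of linear constraints by distribution evidence

We first put $L_N$ in a standard form. Rescale each variable affinely to the range $[0,1]$. This leaves $y$ and the ballast variables unchanged. Turn each inequality in (4) and (6) into an equation, using a slack variable in $[0,1]$ multiplied by a constant larger than any possible slack. After clearing denominators, each constraint reads

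$$\sum_vc_vr_v=c_0,\qquad c_v,c_0\in\mathbb Z,\quad r_v\in[0,1]. \tag{9}$$

Strict solutions are those with all $r_v\in(0,1)$.

Let $W$ bound the number of variables other than ballast that a round owns, slack variables included. It does not depend on $K$. Set $K=\lceil3W/\varepsilon^2\rceil$.

The equations of round $k$ involve only $y$ and variables owned by rounds $k-2$, $k-1$ and $k$. Up to a shift of indices, they depend only on $u_k$ and $\min(k,3)$. So there is one even integer $d$ with $d/2\ge|c_0|+\sum_v|c_v|$ for all of them.

**[The prior distribution]**

Draw a selector $S$ uniformly from $\{1,\dots,d\}$, once for the whole chain. At the start of each round, draw a uniform symbol from $\{0,1,\#\}$ and a fair bit $B_v$ for every variable $v$ that the round owns. All draws are independent. The variable $U_t$ is the symbol of the current round, and $Y$ is the bit of the variable $y$.

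Each time step performs one *test*. A test is a list $(\tau_1,\dots,\tau_d)$ whose entries have the form $0$, $1$, $B_v$ or $1-B_v$. Its outcome is $X_t=\tau_S$. A round performs the following tests.

* **(T1)** Every list of $d/2$ ones and $d/2$ zeros.
* **(T2)** For each variable $v$ that it owns and each $i\ne1$, a list with $\tau_1=B_v$ and $\tau_i=1-B_v$. Half of the other entries are 1 and half are 0.
* **(T3)** One list for each of its equations (9), with the drawn symbol in the role of $u_k$. The list has $c_v$ copies of $B_v$ when $c_v>0$, and $|c_v|$ copies of $1-B_v$ when $c_v<0$. It also has $d/2-c_0-\sum_{c_v<0}|c_v|$ ones, and zeros elsewhere. The choice of $d$ makes this possible.

By repeating tests of kind (T1), we give all rounds the same length $p$.

Let $H_t$ consist of the position within the round, $\min(k,3)$, the current symbol, $S$, $Y$, and the bits of the last three rounds. This is a time-homogeneous Markov chain on a finite set. It depends on $M$ and $\varepsilon$, but not on $w$ or $n$.

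**Example 1** Let $d=8$, and suppose that $S$ is uniform and independent of the bits, which have means $r_v$. The test $(B_1,B_2,1-B_3,1,1,1,0,0)$ has mean $(r_1+r_2-r_3+4)/8$. Its outcome is fair exactly when $r_1+r_2=r_3$.

The *evidence for $w$* is $e_{u_k}$ at every time step of round $k$. Let $P_w$ be the prior conditioned on these values of the $U_t$. For $Q$ concentrated on these values, $I(Q\|P)-I(Q\|P_w)$ is a constant. So $P_{out}$ minimizes $I(Q\|P_w)$ subject to the fairness of $X_1,\dots,X_n$.

Under $P_w$, a path of length $n$ is determined by $S$ and the bits of the first $\lceil n/p\rceil$ rounds, and it determines them. These are independent and uniform.

Put $D(r)=r\ln(2r)+(1-r)\ln(2(1-r))$. Then $2(r-\frac12)^2\le D(r)\le\ln2$ and $D(\frac12)=0$.

**Lemma 4** *Let $n\ge1$ and $N=\lfloor n/p\rfloor$. Call a distribution $Q$ feasible if it is supported on the support of $P_w$ and makes $X_1,\dots,X_n$ fair.*

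1. *If $N\ge1$ and $Q$ is feasible, then the numbers $r_v=Q(B_v=1)$ solve $L_N$, and $I(Q\|P_w)\ge\sum_{v\in L_N}D(r_v)$.*
2. *For every solution $r$ of $L_{N+1}$ there is a feasible $Q$ with $Q(Y=1)=y$ and $I(Q\|P_w)\le\sum_{v\in L_{N+1}}D(r_v)$. If $r$ is strict, $Q$ has the same support as $P_w$.*

**Proof:** 1) For any $i\ne i'$, there are two lists of kind (T1) that differ only by moving a 1 from position $i$ to position $i'$. Both outcomes are fair, so $Q(S=i)=Q(S=i')$. Hence $S$ is uniform under $Q$.

A test of kind (T2) then has mean

$$\tfrac12+\tfrac1d\bigl(Q(B_v=1\mid S=1)-Q(B_v=1\mid S=i)\bigr).$$

Therefore $Q(B_v=1\mid S=i)=r_v$ for every $i$ and every variable of the first $N$ rounds. A test of kind (T3) consequently has mean $\frac12+\frac1d(\sum_vc_vr_v-c_0)$. Its fairness gives (9).

Passing to the joint distribution of the bits of $L_N$ cannot increase K-L information. These bits are uniform under $P_w$, and their joint entropy under $Q$ is at most the sum of their entropies. This gives the inequality.

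2) Let $S$ be uniform, and let the bits be independent of $S$ and of each other, with means $r_v$. The computations above show that every test is fair. The K-L information is the sum of $D(r_v)$ over the first $\lceil n/p\rceil\le N+1$ rounds. If all $r_v$ lie in $(0,1)$, every path in the support of $P_w$ has positive probability. ∎

### 3.4 The output distribution

**Theorem 1** *For every machine $M$ and rational $\varepsilon\in(0,1/2)$ there are an HMM and an integer $p$ with the following properties. Let $w$ be any input, give the evidence for $w$ at times $1,\dots,n$, and put $N=\lfloor n/p\rfloor$.*

1. *The evidence is consistent and regular for every $n\ge1$.*
2. *If $N\ge2$ and $M$ accepts $w$ within $N-1$ steps, then $P_{out}(Y=1)\ge1-\varepsilon$.*
3. *If $N\ge1$ and $M$ does not accept $w$ within $N+1$ steps, then $P_{out}(Y=1)\le\varepsilon$.*

**Proof:** 1) Lemma 3 and part 2 of Lemma 4 give a feasible distribution with the same support as $P_w$. Formula (2) follows from (F2).

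For the other claims, take the solution of $L_N$ that part 1 of Lemma 4 associates with $P_{out}$. It has $y=P_{out}(Y=1)$.

2) We have $z_{m(N-1)}=1$. Lemma 2 gives $x_{m(N-1)}\ge1-2\gamma^m\ge1-\varepsilon/2$. By (6), $y\ge(1-\varepsilon/2)^2\ge1-\varepsilon$.

3) By Lemma 3, $L_{N+1}$ has a solution with $y=0$. Its ballast variables equal $1/2$ and contribute nothing to the K-L information. Part 2 of Lemma 4 and the minimality of $P_{out}$ give

$$I(P_{out}\|P_w)\le(N+1)W\ln2\le2NW\ln2 .$$

In the solution associated with $P_{out}$, all $NK$ ballast variables equal $(1+y)/2$. Part 1 of Lemma 4 gives

$$I(P_{out}\|P_w)\ge NK\,D\!\left(\frac{1+y}2\right)\ge\frac{NKy^2}2 .$$

Hence $y^2\le(4\ln2)W/K\le\varepsilon^2$. ∎

**Remark 2** By regularity, each of these outputs is also the output of a Type 2 problem, with the likelihoods $\beta_t$ in (2). The computation lies in the passage from the marginals to these likelihoods.

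## 4 The complexity of reasoning on Junction Trees

### 4.1 Upper bounds

The two lemmas of this subsection use standard methods. We include them so that both types are compared on the same tasks.

**Lemma 5** *For every HMM and finite menu of Type 2 evidence, task (A) costs $O(n\log n)$ bits, task (B) is in NC, task (C) is in P, and task (D) is decidable.*

**Proof:** Write $\pi_n=\alpha_n/\omega_n$, where $\omega_n$ is the normalizing sum and $\alpha_n$ is its part with $Y=1$. Both are obtained from a product of $n$ nonnegative matrices of fixed size, taken from a fixed finite set.

Evaluate the product in floating point with $q$-bit mantissas. There is no subtraction, so any bracketing changes each entry by a factor within $(1\pm2^{-q})^{O(n)}$. Nonzero entries lie between $2^{-O(n)}$ and $2^{O(n)}$. Hence mantissas and exponents of $O(\log n)$ bits give $\pi_n$ to any fixed accuracy. One backward pass solves (A), a balanced product tree solves (B), and repeated squaring on the constant part of the evidence solves (C).

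For (D), the series $\alpha(s)=\sum_n\alpha_ns^n$ and $\omega(s)=\sum_n\omega_ns^n$ are computable rational functions. All $\omega_n$ are positive. So the radius of convergence $s_0$ of $\omega$ is finite, and by Pringsheim's theorem it is the least positive pole. Thus $\omega(s)\to\infty$ as $s\uparrow s_0$.

It follows that the limit of $\alpha(s)/\omega(s)$ as $s\uparrow s_0$ lies between $\liminf\pi_n$ and $\limsup\pi_n$. This limit is a computable algebraic number. Comparing it with $1/2$ decides (D). ∎

**Lemma 6** *For every HMM and finite menu of Type 1 evidence, $\pi_n$ can be computed within $\delta$ in time polynomial in $n$ and $1/\delta$ whenever the evidence is consistent.*

**Proof:** Use the variables $q_t(h)=Q(H_t=h)$ and $q_t(h,h')=Q(H_t=h,H_{t+1}=h')$. Their agreement, the zeros of the prior and the evidence are linear constraints. Among distributions with given values of these variables, the Markov chain has the least K-L information, namely

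$$\sum_hq_1(h)\ln\frac{q_1(h)}{P(H_1=h)}+\sum_{t<n}\sum_{h,h'}q_t(h,h')\ln\frac{q_t(h,h')}{q_t(h)P(h'\mid h)} .$$

Every nonlinear term has the form $c\,\phi(c'/c)$, with $\phi(s)=s\ln s$ and $0\le c'\le c\le1$. Approximate $\phi$ on $[0,1]$ within $\eta$ by a maximum of $\mathrm{poly}(1/\eta)$ rational affine functions. Approximate the logarithms of the positive prior probabilities within $\eta$ as well.

The result is a linear program of size $\mathrm{poly}(n,1/\eta)$. Its solution gives a feasible $Q$ whose K-L information is within $O(n\eta)$ of the minimum. By (F1) and Pinsker's inequality, $Q$ is within $O(\sqrt{n\eta})$ of $P_{out}$ in total variation. Take $\eta$ to be a small constant times $\delta^2/n$. ∎

### 4.2 Lower bounds

**Theorem 2** *For every rational $\varepsilon\in(0,1/2)$ there is one HMM for which Type 1 reasoning with the menu $\{e_0,e_1,e_\#\}$ has the following properties.*

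1. *Task (A) costs $\Theta(n^2)$ bits.*
2. *Task (B) is P-complete under logarithmic-space reductions.*
3. *Task (C) is EXPTIME-complete.*
4. *Task (D) is undecidable.*

*All four lower bounds hold on regular evidence.*

**Proof:** Apply Theorem 1 to a machine $M$ with two modes.

* If $w$ begins with 1, the rest of $w$ codes a Turing machine and its input. Then $M$ simulates it with polynomial slowdown, and accepts exactly if it accepts.
* If $w=0\,\xi\,0^l\,\zeta$ with $\xi,\zeta\in\{0,1\}^l$, then $M$ tests in $O(l)$ steps whether $\xi$ and $\zeta$ are disjoint as subsets of $\{1,\dots,l\}$. It accepts if they are, and never accepts otherwise.

1) Forwarding all evidence to processor 1 costs $O(n^2)$ bits.

For the lower bound, use the second mode with $l=\lfloor n/c\rfloor$, where $c$ is a large constant. By Theorem 1, $\pi_n\ge1-\varepsilon$ if the sets are disjoint, and $\pi_n\le\varepsilon$ otherwise.

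Suppose an algorithm costs $C$ bits. Using shared randomness, choose uniformly one of the $\Theta(l)$ links in the part of the chain that reads $0^l$. A party holding $\xi$ can simulate the processors to the left of this link. A party holding $\zeta$ can simulate the others. They exchange $O(C/l)$ bits in expectation.

Stop the simulation when it exceeds twelve times this bound. By Markov's inequality, this gives a protocol for disjointness with $O(C/l)$ bits and error at most $1/3+1/12<1/2$. Any randomized protocol for disjointness of subsets of an $l$-element set, with constant error below $1/2$, needs $\Omega(l)$ bits [Kalyanasundaram and Schnitger 1992]. Hence $C=\Omega(l^2)=\Omega(n^2)$.

2), 3) Membership follows from Lemma 6. For hardness, take a Turing machine that decides a language in polynomial time, or in exponential time. Map each of its inputs to the corresponding word $w$ of the first mode. Let $T$ be an explicit bound on the simulation time, polynomial or of the form $2^{\mathrm{poly}}$ respectively, and put $n=p(T+1)$.

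By Theorem 1, $\pi_n\ge1-\varepsilon$ for accepted inputs and $\pi_n\le\varepsilon$ for the others. The evidence word and $n$, in unary or binary respectively, can be written in logarithmic space.

4) If $M$ accepts $w$, then $\pi_n\ge1-\varepsilon$ for all large $n$. Otherwise $\pi_n\le\varepsilon$ for all $n\ge p$. An algorithm for (D) would therefore decide acceptance by Turing machines. ∎

Part 1 applies to any propagation algorithm. On this model, an algorithm that sends $O(n)$ messages of polylogarithmic length per cycle needs at least $n/\mathrm{polylog}(n)$ cycles in the worst case, whatever the messages represent.

Part 4 and Lemma 6 show that no computable function of $w$ gives a length at which the chain can safely be truncated. This limits the general guarantees that are possible for sliding-window methods such as those of [Singh *et al.* 2021].

**Corollary 1** *The following problems are undecidable.*

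1. *For the HMM of Theorem 2, given $w$, is the evidence for $w$ together with $P^*(Y=1)=1/2$ consistent for every $n$?*
2. *Given a finite directed graph, a set of initial vertices and a set $F$ of vertices, is there a random infinite walk from the initial set, not necessarily time-homogeneous, that lies in $F$ with probability exactly $1/2$ at every time?*

**Proof:** 1) If $M$ never accepts $w$, Lemmas 3 and 4 give a feasible distribution with $Q(Y=1)=1/2$ for every $n$. Suppose $M$ accepts. The proof of part 2 of Theorem 1 applies to every feasible distribution. So for large $n$ each of them has $Q(Y=1)\ge1-\varepsilon>1/2$.

2) Build $w$ into the model. To do so, add a round counter capped at $|w|+1$, and let it determine the symbol. Add the test $(Y,\dots,Y)$ to each round. Take the graph of transitions of positive probability, the possible values of $H_1$ as initial vertices, and the states with $X_t=1$ as $F$.

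By the argument for part 1, the first $n$ conditions can be met for every $n$ exactly when $M$ never accepts $w$. Every finite walk can be continued. The laws on infinite walks that meet the first $n$ conditions form a decreasing sequence of weakly compact sets. Their intersection is nonempty exactly when each of them is nonempty. ∎

### 4.3 Strictly positive models

**Theorem 3** *Suppose that all initial and transition probabilities of an HMM are at least $\kappa>0$, and that every pair $(u,x)$ is the value of $(U_t,X_t)$ at some state. Then there are $C,c>0$, depending only on $\kappa$, such that every sequence over $\{e_0,e_1,e_\#\}$ satisfies*

$$|\pi_{n'}-\pi_n|\le Ce^{-cn}\qquad(n'\ge n).$$

**Proof:** See the Appendix.

For such a model, a bounded initial segment of the evidence decides all four tasks. So Theorem 2 cannot hold for it.

### 4.4 Comparisons between Theorem 2 and previous research

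The propagation algorithms cited in the Introduction reduce the cost of one cycle. Polynomial-time algorithms for marginal constraints on models of bounded treewidth are given in [Altschuler and Boix-Adserà 2023]. Theorem 2 is compatible with these results. It shows that, already for one fixed chain, no algorithm has the short messages of BP. It also shows that no algorithm has its parallel speed, unless NC = P.

For general priors, [Singh and Vishnoi 2014] and [Straszak and Vishnoi 2019] reduce K-L minimization to weighted counting, which is Type 2 reasoning. Their polynomial time bounds assume that the marginals lie well inside the marginal polytope, or that its facets have small coefficients. [Broadrick *et al.* 2025] separates ordinary evidence from Type 2 evidence assuming FP ≠ #P, using priors outside the junction tree setting. Theorem 2 separates Type 2 from Type 1 on a chain of fixed width.

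Linear programming is P-hard [Dobkin *et al.* 1979], and three-way tables with prescribed margins represent all bounded linear programs [De Loera and Onn 2006]. Finite-horizon Markov decision problems with a binary horizon are EXPTIME-complete [Balaji *et al.* 2019]. In those constructions the tables or the state space grow with the instance. Here the model is fixed.

Our proof borrows two classical devices besides the stack encoding. One is the merging of a linear program with its dual. The other is the use of geometric weights to force gates in order, as in [Goldschlager *et al.* 1982]. The step that we add is (5). It keeps the duality gap in one bounded variable, so that the same local constraints can be repeated without end.

Planning with unobserved states is undecidable [Madani *et al.* 2003], as are some translation-invariant marginal problems in two dimensions [Wang and Navascués 2018]. The former is nonconvex, and the latter have unbounded treewidth. Our problem is convex and one-dimensional.

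Part 2 of Corollary 1 is a special case of distributional safety for Markov decision processes [Akshay *et al.* 2018] [Akshay *et al.* 2023]. That problem asks whether a strategy can keep the state distribution in a given polytope forever. To fix the initial distribution, prepend two vertices of mass $1/2$, one in $F$ and one outside it, with arcs to all initial vertices. Thus distributional safety from a given initial distribution is undecidable. The strongest earlier lower bounds that we know for it come from the Skolem and positivity problems for linear recurrences.

## 5 Conclusion

On one finite hidden Markov model, ordinary observations together with the evidence that bits are fair make the K-L minimizer simulate any Turing machine. Type 1 reasoning is therefore unconditionally harder than Type 2 reasoning in communication, in time when the length is given in binary, and in decidability on the infinite chain.

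The model has a very large, although fixed, number of states, and it has zero transition probabilities. The lower bounds allow a large error in the answer, but they concern the posterior for the exactly stated evidence. They do not apply to the weaker task of returning a posterior for slightly different marginals. We do not know how few hidden states suffice.

## Appendix: Proof of Theorem 3

Given the values of the $U_t$, every pattern of the $X_t$ has positive probability. So the evidence is regular by (F2). We compare the outputs for lengths $n$ and $n+1$ on $(H_1,\dots,H_n)$.

Summing the longer output over $H_{n+1}$ produces a factor proportional to

$$e^{\psi(H_n)}=\sum_{h'}P(h'\mid H_n)\,\omega(h'),$$

where $\omega$ is a probability vector. Hence $e^{\psi}\in[\kappa,1]$. For $s\in[0,1]$ let

$$Q_s\propto P(\,\cdot\mid U_1,\dots,U_n\text{ as observed})\,\exp\Bigl(s\psi(H_n)+\sum_{t\le n}\theta_t(s)X_t\Bigr),$$

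where $\theta(s)$ is the unique vector that makes all $X_t$ fair. Then $Q_0(Y=1)=\pi_n$ and $Q_1(Y=1)=\pi_{n+1}$.

Let $\Sigma$ be the covariance matrix of $X=(X_1,\dots,X_n)$ under $Q_s$. It is positive definite, so $\theta(s)$ is differentiable. Differentiating the constraints gives

$$\frac d{ds}Q_s(Y=1)=\mathrm{Cov}(Y,\psi)-\mathrm{Cov}(Y,X)\,\Sigma^{-1}\,\mathrm{Cov}(X,\psi). \tag{10}$$

*1) Decay of covariances.* Under $Q_s$ the states form a Markov chain. Its transition probabilities are proportional to $P(h'\mid h)\,m_t(h')$ for some $m_t\ge0$. They are therefore at least $\kappa\,m_t(h')/\sum_{h''}m_t(h'')$, a bound that does not depend on $h$. So each step contracts oscillations by a factor $1-\kappa$. Functions of $H_t$ and $H_{t'}$ with oscillation at most 1 thus have covariance at most $(1-\kappa)^{|t-t'|}$ in absolute value.

*2) A lower bound on $\Sigma$.* Given all other states, the weight of a value of $H_t$ is a factor that does not depend on them, times two factors in $[\kappa,1]$. So the conditional odds of $X_t$ vary by a factor of at most $\kappa^{-4}$. The unconditional odds are 1. Hence the conditional odds lie in $[\kappa^4,\kappa^{-4}]$, and the conditional variance is at least $\kappa^4/4$.

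Given the states at odd times, those at even times are independent. Therefore

$$\mathrm{Var}\Bigl(\sum_tv_tX_t\Bigr)\ge\frac{\kappa^4}4\sum_{t\text{ even}}v_t^2 .$$

The same holds with odd and even exchanged. Averaging shows that all eigenvalues of $\Sigma$ are at least $\kappa^4/8$.

*3) Decay of $\Sigma^{-1}$.* We use the standard conjugation argument of Combes and Thomas. Choose $c_1>0$, depending only on $\kappa$, such that $e^{-c_1}>1-\kappa$ and

$$2\sum_{k\ge1}(1-\kappa)^k(e^{c_1k}-1)\le\kappa^4/16 .$$

Let $\Lambda=\mathrm{diag}(e^{c_1t})$. By step 1, the absolute row and column sums of $\Lambda\Sigma\Lambda^{-1}-\Sigma$ are at most $\kappa^4/16$. So is its operator norm. By step 2, $\|\Lambda\Sigma^{-1}\Lambda^{-1}\|\le16/\kappa^4$. Since $\Sigma^{-1}$ is symmetric,

$$|(\Sigma^{-1})_{tt'}|\le16\kappa^{-4}e^{-c_1|t-t'|}.$$

Now $Y$ depends on $H_1$, while $\psi$ depends on $H_n$ and has oscillation at most $\ln(1/\kappa)$. Substituting the bounds in (10) and integrating over $s$ gives

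$$|\pi_{n+1}-\pi_n|\le\ln(1/\kappa)\,(1+16\kappa^{-4}n^2)\,e^{-c_1(n-1)} .$$

Summing over the lengths from $n$ to $n'-1$ proves the theorem with $c=c_1/2$. ∎

## References

[Akshay *et al.* 2018] S. Akshay, B. Genest and N. Vyas, *Distribution-based objectives for Markov decision processes*, Proceedings of LICS, 2018.

[Akshay *et al.* 2023] S. Akshay, K. Chatterjee, T. Meggendorfer and Đ. Žikelić, *MDPs as distribution transformers: affine invariant synthesis for safety objectives*, Proceedings of CAV, 2023.

[Altschuler and Boix-Adserà 2023] J. M. Altschuler and E. Boix-Adserà, *Polynomial-time algorithms for multimarginal optimal transport problems with structure*, Mathematical Programming, Vol. 199, 2023.

[Balaji *et al.* 2019] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi, *On the complexity of value iteration*, Proceedings of ICALP, 2019.

[Broadrick *et al.* 2025] O. Broadrick, S. Agarwal, G. Van den Broeck and M. Bläser, *The limits of tractable marginalization*, Proceedings of ICML, 2025. arXiv:2506.12020.

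[Chan and Darwiche 2005] H. Chan and A. Darwiche, *On the revision of probabilistic beliefs using uncertain evidence*, Artificial Intelligence, Vol. 163, 2005.

[Csiszár 1975] I. Csiszár, *I-divergence geometry of probability distributions and minimization problems*, The Annals of Probability, Vol. 3, 146-158, 1975.

[De Loera and Onn 2006] J. A. De Loera and S. Onn, *All linear and integer programs are slim 3-way transportation programs*, SIAM Journal on Optimization, Vol. 17, 2006.

[Dobkin *et al.* 1979] D. Dobkin, R. J. Lipton and S. Reiss, *Linear programming is log-space hard for P*, Information Processing Letters, Vol. 8, 1979.

[Goldschlager *et al.* 1982] L. M. Goldschlager, R. A. Shaw and J. Staples, *The maximum flow problem is log space complete for P*, Theoretical Computer Science, Vol. 21, 1982.

[Haasler *et al.* 2021] I. Haasler, R. Singh, Q. Zhang, J. Karlsson and Y. Chen, *Multi-marginal optimal transport and probabilistic graphical models*, IEEE Trans. IT, Vol. 67, 2021. arXiv:2006.14113.

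[Kalyanasundaram and Schnitger 1992] B. Kalyanasundaram and G. Schnitger, *The probabilistic communication complexity of set intersection*, SIAM Journal on Discrete Mathematics, Vol. 5, 1992.

[Madani *et al.* 2003] O. Madani, S. Hanks and A. Condon, *On the undecidability of probabilistic planning and related stochastic optimization problems*, Artificial Intelligence, Vol. 147, 2003.

[Matsushima 2005] T. Matsushima, *A classification of the probabilistic reasoning given distribution evidence and Kullback-Leibler information*, RIMS Kôkyûroku, Vol. 1420, 163-173, 2005.

[Pearl 1988] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann, 1988.

[Siegelmann and Sontag 1995] H. T. Siegelmann and E. D. Sontag, *On the computational power of neural nets*, Journal of Computer and System Sciences, Vol. 50, 132-150, 1995.

[Singh and Vishnoi 2014] M. Singh and N. K. Vishnoi, *Entropy, optimization and counting*, Proceedings of STOC, 2014. arXiv:1304.8108.

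[Singh *et al.* 2021] R. Singh, I. Haasler, Q. Zhang, J. Karlsson and Y. Chen, *Incremental inference of collective graphical models*, IEEE Control Systems Letters, Vol. 5, 2021.

[Straszak and Vishnoi 2019] D. Straszak and N. K. Vishnoi, *Maximum entropy distributions: bit complexity and stability*, Proceedings of COLT, 2019. arXiv:1711.02036.

[Teh and Welling 2003] Y. W. Teh and M. Welling, *On improving the efficiency of the iterative proportional fitting procedure*, Proceedings of AISTATS, 2003.

[Valtorta *et al.* 2002] M. Valtorta, Y. Kim and J. Vomlel, *Soft evidential update for probabilistic multiagent systems*, International Journal of Approximate Reasoning, Vol. 29, 2002.

[Wang and Navascués 2018] Z. Wang and M. Navascués, *Two-dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems*, Proceedings of the Royal Society A, Vol. 474, 2018.
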